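# THE EFFECT OF COLUMN ORDERING ON THE RECURSIVE CALCULATION OF DOMINANT SINGULAR SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive singular value decomposition reads the $n$ columns of a matrix once and truncates to rank $k$ after each of them. In a bad order its error in the 2-norm can exceed the optimal error $\sigma_{k+1}$ by a factor of order $\sqrt n$. We ask how large this factor can be in the *best* order, in exact arithmetic. For $k=1$ we show that every matrix has an order with factor at most $\sqrt{40\ln n+140}$. The construction uses the dominant left singular vector. We then give, for every large $n$, a matrix for which all orders and all ranks $k\le\sqrt n$ have a factor of at least $c\sqrt{\ln n/\ln\ln n}$. Thus no pivoting strategy makes the recursion quasi-optimal, and for $k=1$ the best possible factor is determined to within $O(\sqrt{\ln\ln n})$.

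**Key words.** singular value decomposition, incremental method, column pivoting, dominant subspace

**AMS subject classifications.** 15A18, 15A42, 65F15

## 1. Introduction.

The dominant singular subspaces of a real $m\times n$ matrix $A$ are often approximated in a single pass over its columns. One stores a factorization of rank $k$, appends a column, and discards the smallest singular triplet of the result. Chahlaoui, Gallivan, and Van Dooren [6] gave an efficient implementation of this recursion and analyzed its accuracy. Related methods are described in [2, 5].

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $u_1$, $v_1$ be a pair of left and right singular vectors for $\sigma_1$. The recursion returns a factorization $AV=QR$, where $V$ and $Q$ have $k$ orthonormal columns. The subspace bounds of [6] are expressed in the residual

$$\mu\doteq\|A-QRV^T\|_2,\qquad\text{which satisfies}\qquad \sigma_{k+1}\le\mu\le\sqrt{n-k}\,\sigma_{k+1}.\tag{1.1}$$

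Since $\mu$ is not computed, it is estimated in [6] by the largest discarded singular value, which is at most $\sigma_{k+1}$. This estimate assumes that the discarded vectors behave like random noise. It is known that the recursion can fail on adversarial streams [7], and even on independent samples [1]. For truncation by a tolerance, Zhang [14] improved an error bound of Fareed and Singler [8] to $\sqrt n$ times the tolerance and showed that this rate is attained.

The singular values of $A$ do not depend on the order of its columns, whereas $\mu$ does. It is therefore natural to ask whether a failure of the recursion can always be blamed on the order. We write $\mu(A,\pi)$ for the residual in the order $\pi$ and study

$$\psi(n,k)\doteq\sup_A\ \min_\pi\ \frac{\mu(A,\pi)}{\sigma_{k+1}(A)},\tag{1.2}$$

where $A$ ranges over all matrices with $n$ columns and rank greater than $k$. We prove, with an absolute constant $c>0$, that

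$$\psi(n,1)\le\sqrt{40\ln n+140}\qquad(n\ge2),\tag{1.3}$$

$$\psi(n,k)\ge c\sqrt{\frac{\ln n}{\ln\ln n}}\qquad(1\le k\le\sqrt n,\ n\text{ large}).\tag{1.4}$$

We know of no earlier bounds on $\psi$ other than those implied by (1.1).

Two analogous questions have different answers. For the truncated $QR$ factorization, Hong and Pan [9] showed that some permutation gives a factor $O(\sqrt{k(n-k)})$, and a factor of order $\sqrt n$ is unavoidable already for $k=1$ [4]. For successive overrelaxation, Oswald and Zhou [12] showed that a suitable order removes the logarithm from the general convergence bound. By (1.4), a logarithmic loss cannot be removed here.

The closest results concern Oja's iteration [11] for the dominant singular vector. Price and Xun [13] proved that, with a random start and a suitable step size, it succeeds in every order when $\sigma_1^2/\sigma_2^2$ is polylogarithmically large. Kacham and Woodruff [10] showed that a ratio of order $\ln m$ suffices in a random order. They also gave an instance with ratio of order $\ln m/\ln\ln m$ on which every fixed step size fails. These results do not transfer to the recursion of [6]. It is nonlinear, it must start from a column of $A$, and in a random order it can fail with a ratio of order $n$. We do, however, use Oja's iteration as a tool in the proof of (1.3).

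Section 2 describes the recursion and shows that the obvious ordering rules fail. Section 3 constructs the order that gives (1.3), and section 4 constructs the matrix that gives (1.4). The main estimate for that matrix is proved in the appendix.

## 2. The recursion and some simple orders.

Let $a_1,\dots,a_n$ be the columns of $A$, let $G\doteq A^TA$, and let $\pi=(i_1,\dots,i_n)$. All norms are 2-norms unless marked otherwise, and all arithmetic is exact.

We describe the recursion through its right factor, as a sequence of Rayleigh–Ritz steps for $G$ (compare [2]). Start with an empty matrix $V_0$. At step $t$ put

$$\hat V_t=\begin{bmatrix}V_{t-1}&e_{i_t}\end{bmatrix},\qquad V_t=\hat V_tY_t,\tag{2.1}$$

where the columns of $Y_t$ are orthonormal eigenvectors of $\hat V_t^TG\hat V_t$ for its $\min(t,k)$ largest eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We call these the *Ritz values*. They are the squares of the computed singular values $\hat\sigma_j$. Only the rows $i_1,\dots,i_t$ of $V_t$ can be nonzero.

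The stored factorization is $AV_t=Q_tR_t$, and the output is $V=V_n$, $Q=Q_n$, $R=R_n$. Up to a change of basis in the computed subspaces, this is the algorithm of [6]. Ties between eigenvalues may be resolved in any way, and our results hold for all such choices.

For $t>k$ one unit eigenvector is dropped, and we call its image under $A\hat V_t$ the *discarded vector* $d_t$. By interlacing, $\|d_t\|\le\sigma_{k+1}$. The matrix $E=[\,d_{k+1}\ \cdots\ d_n\,]$ equals $AV^\perp$, where $[\,V\ \ V^\perp]$ is orthogonal. Hence $\mu=\|E\|$, which gives the upper bound in (1.1). Since each step is an orthogonal column transformation, we also have

$$\sum_{s\le t}a_{i_s}a_{i_s}^T=(AV_t)(AV_t)^T+\sum_{k<s\le t}d_sd_s^T.\tag{2.2}$$

Neither sorting nor shuffling the columns improves the rate in (1.1), even for $k=1$. Fix an integer $p\ge2$ and an even $n>2p$. Let $A$ consist of $n/2$ copies of $e_1/\sqrt p$ and the columns $e_2,\dots,e_{n/2+1}$, so that $\sigma_1^2=n/(2p)$ and $\sigma_2=1$. If a unit column occurs among the first $p$ columns, it displaces the stored multiple of $e_1$, and all later multiples of $e_1$ are discarded. Then $\mu=\sigma_1$. This happens in the order of decreasing norms, and with probability at least $1-2^{-p}$ in a random order.

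The order of increasing norms fails on two copies of $0.9e_2$ and $n-2\ge2$ copies of $e_1$. There $\mu^2=n-2$, while $\sigma_2^2=1.62$.

## 3. A good order for one singular vector.

In this section $k=1$. If $\sigma_2=0$, every order is exact, so we scale $A$ to have $\sigma_2=1$. Put

$$P=I-u_1u_1^T,\qquad x_j=u_1^Ta_j,\qquad y_j=Pa_j.$$

The *weight* of a set of columns is the sum of the numbers $x_j^2$ over that set. The total weight is $\sigma_1^2$. Since $\|PA\|=1$, every vector $z$ satisfies

$$\sum_j(y_j^Tz)^2\le\|Pz\|^2.\tag{3.1}$$

It follows by averaging that a set of weight $\rho>0$ contains a column with

$$x_j\ne0,\qquad|y_j^Tz|\le|x_j|\,\|Pz\|/\sqrt\rho.\tag{3.2}$$

The recursion stores one vector $b=AV_t$. Let $\lambda=\|b\|^2$ and $\beta=u_1^Tb$. Then $\lambda$ never decreases, and $\|Pb\|\le1$ gives

$$\lambda-1\le\beta^2\le\lambda.\tag{3.3}$$

We define the *loss* as the sum of $(u_1^Td)^2$ over all vectors $d$ discarded so far. By (2.2),

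$$\text{loss}=\text{weight of the processed columns}-\beta^2.\tag{3.4}$$

Suppose that a column $a$ is appended, and put $g=a^Tb$. The Gram matrix of $b$ and $a$ has eigenvalues $\lambda'\ge\lambda\ge\nu$, where $0\le\nu\le1$ and $\lambda'-\|a\|^2=\lambda-\nu$. If $g\ne0$ or $\lambda>1$, then $\lambda>\nu$. In that case the new stored vector and the discarded vector are, up to sign,

$$b'=\frac{b+\tau a}{\sqrt{1+\tau^2}},\qquad d=\frac{a-\tau b}{\sqrt{1+\tau^2}},\qquad\tau=\frac g{\lambda-\nu},\tag{3.5}$$

and

$$\lambda'-\lambda=\frac{g^2}{\lambda-\nu}=\tau^2(\lambda-\nu)=\tau^2(\lambda'-\|a\|^2).\tag{3.6}$$

We build the order in two stages. The first raises $\lambda$ to 5 with a logarithmic loss. The second processes all other columns with a bounded loss.

The first stage rests on the following observation. If $\lambda\le5$ and $g\ne0$, then

$$\left(I+\tfrac15aa^T\right)b=(1-\vartheta)\,b+\vartheta\,(b+\tau a),\qquad\vartheta=\frac{\lambda-\nu}5\in(0,1].\tag{3.7}$$

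The left-hand side is a step of Oja's linear iteration. Up to scaling, the two vectors on the right are the results of *postponing* the column and of *appending* it. For any linear functional, one of these two choices therefore does at least as well as Oja's step. That such updates resemble gradient steps with a variable step size is known; see, e.g., [3]. The option to postpone lets us compare with a *fixed* step size, so that the functional can be computed in advance.

The next lemma supplies that functional. Its bound on $\|Pz_0\|$ is a form of [13, Lemma 2.1].

LEMMA 3.1. *Assume that $\|a_j\|^2<5$ for all $j$, and let $\mathcal I$ be a set of columns of weight at least $K\ge1$. Then there are distinct columns $\tilde a_1,\dots,\tilde a_r$ in $\mathcal I$ such that the vectors*

$$z_r=u_1,\qquad z_{i-1}=\left(I+\tfrac15\tilde a_i\tilde a_i^T\right)z_i\quad(i=r,\dots,1)$$

*satisfy $\|z_i\|\le\|z_0\|$ for all $i$, and*

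$$\|z_0\|\ge e^{(K-1)/20},\qquad\|Pz_0\|^2\le\|z_0\|^2/10.$$

*Proof.* Start from $z=u_1$ and make updates $z\leftarrow z+\frac15\gamma_ja_j$, where $\gamma_j=a_j^Tz$, using each column at most once. An update increases $\|z\|^2$ by at least $\frac25\gamma_j^2$. At all times $Pz=\frac15\sum\gamma_jy_j$, and so

$$\|Pz\|^2\le\tfrac1{25}\sum\gamma_j^2\le\tfrac1{10}\|z\|^2,\qquad|u_1^Tz|\ge\tfrac3{\sqrt{10}}\|z\|.$$

As long as the unused part of $\mathcal I$ has weight at least 1, choose the next column from it according to (3.2). Then

$$|\gamma_j|\ge|x_j|\,(|u_1^Tz|-\|Pz\|)\ge\tfrac2{\sqrt{10}}|x_j|\,\|z\|.$$

Thus $\|z\|^2$ is multiplied by at least $1+0.16x_j^2$. This is at least $e^{x_j^2/10}$, because $0\le x_j^2\le5$. When the process stops, the used weight exceeds $K-1$. Numbering the chosen columns in reverse gives the result. $\square$

LEMMA 3.2. *Let $K=40\ln n+100$ and assume that $\sigma_1^2\ge K+6$. Then there is a sequence of distinct columns after which $\lambda\ge5$ and the loss is at most $K+10$.*

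*Proof.* If some column has $\|a_j\|^2\ge5$, that column alone will do. Otherwise list the columns by nonincreasing norm. Let $\mathcal H$ be the shortest initial segment of weight at least 1, and let $\mathcal I$ be the shortest segment following it of weight at least $K$. The weight of $\mathcal H$ is less than 6, so $\mathcal I$ exists, and the weight of $\mathcal I$ is less than $K+5$.

Apply Lemma 3.1 to $\mathcal I$. By (3.1) and the triangle inequality,

$$\Big(\sum_{j\in\mathcal H}(a_j^Tz_0)^2\Big)^{1/2}\ge|u_1^Tz_0|-\|Pz_0\|\ge\tfrac12\|z_0\|.$$

Hence some column $\tilde a_0$ in $\mathcal H$ has $|\tilde a_0^Tz_0|\ge\|z_0\|/(2\sqrt n)$.

We start the recursion with $b=\tilde a_0$ and examine $\tilde a_1,\dots,\tilde a_r$ in turn. Each is appended or postponed, and we stop as soon as $\lambda\ge5$. The processed weight stays below $K+10$, and by (3.4) so does the loss. It remains to make the choices so that we do stop.

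Let $\kappa$ be the product of the factors $\sqrt{1+\tau^2}$ over the columns appended after $\tilde a_0$. Let $\Phi_i$ be the value of $\kappa|z_i^Tb|$ after the decision on $\tilde a_i$, with $\Phi_0=|z_0^T\tilde a_0|$. In terms of the values of $\kappa$ and $b$ before that decision,

$$\Phi_{i-1}=\kappa\,\big|z_i^T\big(b+\tfrac15g\tilde a_i\big)\big|,\qquad g=\tilde a_i^Tb.$$

Postponing gives $\Phi_i=\kappa|z_i^Tb|$. If $g\neq0$, appending gives $\Phi_i=\kappa|z_i^T(b+\tau\tilde a_i)|$. Put $\epsilon=\frac12n^{-3/2}$ and use the first of the following rules that applies.

- If $g=0$, postpone. Then $\Phi_i=\Phi_{i-1}$.
- If nothing has been appended after $\tilde a_0$ and $|g|\le\epsilon$, postpone. Then $\kappa=1$, and $\|\tilde a_i\|<\sqrt5$ gives $\Phi_i\ge\Phi_{i-1}-\frac12\epsilon\|z_0\|$.
- Otherwise make the choice that gives the larger $\Phi_i$. By (3.7), $\Phi_i\ge\Phi_{i-1}$.

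Suppose that $\lambda<5$ still holds after the last decision. Then

$$\sqrt5\,\kappa\ge\kappa|\beta|=\Phi_r\ge\Big(\frac1{2\sqrt n}-\frac{n\epsilon}2\Big)\|z_0\|=\frac{\|z_0\|}{4\sqrt n}.\tag{3.8}$$

To bound $\kappa$, put $h=\lambda-\|\tilde a_0\|^2$. No column of $\mathcal I$ is longer than $\tilde a_0$. When an appended column raises $h$ to $h'$, (3.6) therefore gives $\tau^2\le(h'-h)/h'$, and hence

$$1+\tau^2\le2-h/h'.$$

For the first appended column the right-hand side is 2, and $h'\ge g^2/5\ge\epsilon^2/5$. For each later one it is at most $h'/h$. The product telescopes, and the final $h$ is less than 5, so $\kappa^2\le50/\epsilon^2=200n^3$. This bound also holds if nothing is appended.

Now (3.8) yields $\|z_0\|\le4\sqrt{1000}\,n^2<127n^2$. But Lemma 3.1 gives $\|z_0\|\ge e^{4.95}n^2>141n^2$, a contradiction. $\square$

In the second stage we process all remaining columns, including the postponed ones.

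LEMMA 3.3. *Once $\lambda\ge5$, the remaining columns can be ordered so that the loss increases by at most $29$.*

*Proof.* Let $\rho$ be the weight of the unprocessed columns. While $\rho\ge1$, append a column $a=xu_1+y$ that satisfies (3.2) with $z=b$, so that $|y^Tb|\le|x|/\sqrt\rho$. We have $g=x\beta+y^Tb$, and $|\beta|\ge2$ by (3.3). Therefore

$$\tfrac12|x\beta|\le|g|\le|x|(\sqrt\lambda+1).\tag{3.9}$$

By (3.5),

$$x-\tau\beta=\frac{x(\lambda-\beta^2-\nu)-\beta\,y^Tb}{\lambda-\nu}.$$

Both $\lambda-\beta^2$ and $\nu$ lie in $[0,1]$. With the first inequality in (3.9) this gives

$$|x-\tau\beta|\le\frac{|x|\,(1+|\beta|/\sqrt\rho)}{\lambda-\nu}\le2|\tau|\Big(\frac1{|\beta|}+\frac1{\sqrt\rho}\Big).$$

By (3.6), $\tau^2/(1+\tau^2)=(\lambda'-\lambda)/(\lambda'-\nu)$. Using (3.3) and then the arithmetic-geometric mean inequality, we find

$$(u_1^Td)^2=\frac{(x-\tau\beta)^2}{1+\tau^2}\le8\,\frac{\lambda'-\lambda}{\lambda'-1}\Big(\frac1{\lambda-1}+\frac1\rho\Big)\le12\Big(\frac1{\lambda-1}-\frac1{\lambda'-1}\Big)+4\,\frac{\lambda'-\lambda}{\rho^2}.$$

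The first term on the right telescopes to at most 3. For the second, (3.6) and (3.9) give

$$\lambda'-\lambda\le x^2\,\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\le3x^2.$$

Each step lowers $\rho$ by $x^2$, and

$$\frac{x^2}{\rho^2}\le\int_{\rho-x^2}^{\rho}\min(1,s^{-2})\,ds.$$

Hence $\sum x^2/\rho^2\le2$, and these steps together add at most $3+24=27$ to the loss.

When $\rho<1$, append the rest in any order. Since $\lambda$ does not decrease, (3.3) shows that $\beta^2$ falls by at most 1 in total. By (3.4) these columns add at most 2 to the loss. $\square$

The two stages combine to give the following accuracy bounds.

THEOREM 3.4. *Let $A\ne0$ have $n\ge2$ columns, let $k=1$, and put $\Gamma=40\ln n+140$. There is an order of the columns for which*

$$\mu^2\le\Gamma\sigma_2^2,\qquad\sigma_1^2-\hat\sigma_1^2\le\Gamma\sigma_2^2,\qquad\sin\theta\le\sin\phi\le\sqrt\Gamma\,\frac{\sigma_2}{\sigma_1}.$$

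*Here $\theta$ and $\phi$ are the acute angles that the computed left and right vectors make with $u_1$ and $v_1$. Given $u_1$ and $\sigma_2$, the order can be found in $O(mn^2)$ operations.*

*Proof.* We again take $\sigma_2=1$. If $\sigma_1^2<K+6$, the final loss $L$ is less than $K+6$ in any order, by (3.4). Otherwise Lemmas 3.2 and 3.3 give an order with $L\le K+39$. In both cases $L\le\Gamma-1$, and so

$$\mu^2=\|E\|^2\le\|u_1^TE\|^2+\|PE\|^2\le L+1\le\Gamma.$$

At the end of the recursion $\hat\sigma_1^2\ge\beta^2=\sigma_1^2-L$ and $|\beta|=\sigma_1\cos\phi$. This gives the bounds on $\hat\sigma_1$ and $\phi$. Moreover $\|Pb\|\le\sigma_2\sin\phi$, which implies $\theta\le\phi$.

Finally, the construction uses $O(n)$ selections or decisions, each requiring $O(n)$ inner products. $\square$

REMARK 3.1. *The logarithm arises only in the first stage. If some column has norm at least $\sqrt5\,\sigma_2$, we can start with it, and Lemma 3.3 gives an order with $\mu^2\le30\sigma_2^2$.*

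REMARK 3.2. *Like the result of* [9], *Theorem 3.4 uses exact singular vector information. It shows what pivoting can achieve, and is not proposed as a practical pivoting rule.*

## 4. A matrix without a good order.

We now let $k$ be arbitrary. Split $qN$ indices into $q\ge3$ *classes* of size $N$. Let $\mathbf 1_c$ be the indicator vector of class $c$, and let $\mathbf 1=\sum_c\mathbf 1_c$. Let $D$ be the diagonal matrix with entries $\omega_c=2+c/q$ on class $c$, for $c=1,\dots,q$. We define

$$G=D+\frac1N\Big(\mathbf 1\mathbf 1^T-2\sum_{c=1}^q\mathbf 1_c\mathbf 1_c^T\Big),\qquad A=G^{1/2}.\tag{4.1}$$

The matrix $N^{-1}\sum_c\mathbf 1_c\mathbf 1_c^T$ is an orthogonal projector. Hence $G\succeq D-2I\succ0$, so $A$ is well defined, and $G\preceq3I+\mathbf 1\mathbf 1^T/N$. The Rayleigh quotient of $\mathbf 1$ exceeds $q$. Therefore

$$q<\sigma_1^2\le q+3,\qquad\sigma_2^2\le3.\tag{4.2}$$

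The idea behind (4.1) is as follows. Two columns have inner product $1/N$ if their classes differ and $-1/N$ otherwise. A new column can rotate a stored vector appreciably only if its squared norm is close to the corresponding Ritz value. The spacing of the $\omega_c$ allows this for only one class per Ritz value. Within that class, the negative inner products prevent the rotations from building up a component along $\mathbf 1$. The next lemma makes both effects quantitative.

LEMMA 4.1. *Apply the recursion to (4.1) in any order. After step $t$, let $\delta_1\ge\dots\ge\delta_t$ be the entries of $D$ at the processed indices. If $W$ consists of the first $p$ columns of $V_t$, then*

$$2\sum_{c=1}^q\|W^T\mathbf 1_c\|^2\le\|W^T\mathbf 1\|^2+p.\tag{4.3}$$

*Moreover, the Ritz values satisfy*

$$|\lambda_j-\delta_j|\le\big(\|V_t^T\mathbf 1\|^2+k\big)/N,\qquad1\le j\le\min(t,k).\tag{4.4}$$

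*Proof.* We use Ky Fan's principle: the sum of the $p$ largest eigenvalues of a symmetric matrix $H$ is the maximum of $\operatorname{tr}X^THX$ over all $X$ with $p$ orthonormal columns. We first show by induction on $t$ that

$$\sum_{j\le p}\lambda_j\ge\sum_{j\le p}\delta_j-\frac pN,\qquad0\le p\le\min(t,k).\tag{4.5}$$

Let $i$ be the new index, and note that $G_{ii}=D_{ii}-1/N$. The $p$ largest processed entries of $D$ are either the $p$ largest old ones, or the $p-1$ largest old ones together with $D_{ii}$. In the first case take the first $p$ columns of $V_{t-1}$ as trial vectors. In the second case take its first $p-1$ columns and $e_i$. Both choices lie in the range of $\hat V_t$, so (4.5) follows.

Since $W$ is supported on the processed indices, we also have $\operatorname{tr}W^TDW\le\sum_{j\le p}\delta_j$. Taking the trace of $W^TGW$ and using (4.5), we obtain

$$-\frac pN\le\sum_{j\le p}(\lambda_j-\delta_j)\le\frac1N\Big(\|W^T\mathbf 1\|^2-2\sum_c\|W^T\mathbf 1_c\|^2\Big).$$

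This proves (4.3). It also places all these partial sums in the interval $[-k/N,\ \|V_t^T\mathbf 1\|^2/N]$. Subtracting consecutive sums gives (4.4). $\square$

Although $\|\mathbf 1\|=\sqrt{qN}$, the recursion can capture only a part of this vector whose size is independent of $N$. We defer the proof to the appendix.

LEMMA 4.2. *Put $M=\sqrt k\,\exp\big(1+64q(1+\ln q)\big)$ and assume that*

$$N\ge200\sqrt k\,q^2M^2.\tag{4.6}$$

*Then $\|V_t^T\mathbf 1\|\le6M$ for every order and every step $t$.*

THEOREM 4.3. *There are absolute constants $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is an $n\times n$ matrix of rank greater than $\sqrt n$ such that*

$$\frac{\sigma_1^2}{\sigma_2^2}\ge c_0\,\frac{\ln n}{\ln\ln n},$$

*and such that, for every $k\le\sqrt n$ and every order of its columns,*

$$\|V^Tv_1\|\le n^{-1/6},\qquad\|Q^Tu_1\|\le n^{-1/6},\qquad\mu\ge\sigma_1\sqrt{1-n^{-1/3}}.$$

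*Proof.* Take the matrix (4.1) with

$$q=\Big\lfloor\frac{\ln n}{1024\ln\ln n}\Big\rfloor,\qquad N=\lfloor n/q\rfloor,$$

and pad it with $n-qN$ zero rows and columns. A zero column contributes only a zero Ritz value, which is dropped before any positive one. The padding therefore does not affect the output, and we ignore it. The bound on $\sigma_1^2/\sigma_2^2$ follows from (4.2).

For large $n$ we have $q\ge3$ and $1+\ln q\le\ln\ln n$, so $M\le e\sqrt k\,n^{1/16}$. For $k\le\sqrt n$, the right-hand side of (4.6) is then $O(q^2n^{7/8})$. Thus (4.6) holds for large $n$, uniformly in $k$. Lemma 4.2 and (4.3) give

$$\sum_c\|V^T\mathbf 1_c\|^2\le\tfrac12(36M^2+k)\le25M^2.$$

The span of the vectors $\mathbf 1_c$ is invariant under $G$. On its orthogonal complement $G$ acts as $D\preceq3I$. Hence $v_1$ is a unit linear combination of the orthonormal vectors $\mathbf 1_c/\sqrt N$, and

$$\|V^Tv_1\|\le5M/\sqrt N.$$

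By (4.4) and (4.6), all entries of $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ are at least 2. The matrix $AV\Lambda^{-1/2}$ is an orthonormal basis of the range of $Q$, and $\sigma_1^2\le2q$. Therefore

$$\|Q^Tu_1\|=\sigma_1\|\Lambda^{-1/2}V^Tv_1\|\le5M\sqrt{q/N}.$$

Both bounds are $O(q\,n^{-3/16})$, and so they are less than $n^{-1/6}$ for large $n$. Finally,

$$\mu\ge\|u_1^TA(I-VV^T)\|=\sigma_1\sqrt{1-\|V^Tv_1\|^2}.\qquad\square$$

Since $0<\sigma_{k+1}\le\sigma_2$, this proves (1.4). The same matrix serves for all $k\le\sqrt n$. Hence oversampling does not help either: even with $\lfloor\sqrt n\rfloor$ stored vectors, both computed subspaces are nearly orthogonal to the *first* singular vectors.

REMARK 4.1. *For this matrix every discarded singular value is at most $\sqrt3$, while $\mu$ is asymptotic to $\sqrt q$. Estimating $\mu$ by the largest discarded singular value, as in* [6], *is therefore wrong by an unbounded factor in every order.*

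REMARK 4.2. *We have not optimized the constants, and the $n_0$ given by the proof is extremely large. Theorem 4.3 rules out a uniform bound. It does not predict the behavior at practical sizes.*

## 5. Conclusions.

We have studied how much of the error of the recursive singular value decomposition can be removed by permuting the columns. In exact arithmetic the findings are these.

- For $k=1$, every matrix has an order with $\mu\le\sqrt{40\ln n+140}\,\sigma_2$. Sorting by norm and random shuffling can both lose a factor of order $\sqrt n$.
- For large $n$ and every $k\le\sqrt n$, there is a matrix on which every order loses a factor of at least $c\sqrt{\ln n/\ln\ln n}$.
- For $k=1$, some order recovers the dominant singular vectors, with angles tending to zero, whenever $\sigma_1^2/(\sigma_2^2\ln n)\to\infty$. A ratio $\sigma_1^2/\sigma_2^2$ of order $\ln n/\ln\ln n$ can defeat all orders.

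Two questions remain open. Our bounds for $\psi(n,1)$ differ by a factor of order $\sqrt{\ln\ln n}$. For $k\ge2$ we have no upper bound better than (1.1). The argument of section 3 does not extend directly, because each Ritz vector then has its own coefficient $\vartheta$ in (3.7).

## Appendix.

Here we prove Lemma 4.2. Let $n_\ell(t)$ be the number of indices in the classes $\ell,\dots,q$ that have been processed after step $t$, with $n_{q+1}(t)=0$. Let $W_\ell(t)$ consist of the first $\min(k,n_\ell(t))$ columns of $V_t$, and define

$$\mathbf 1_{<\ell}=\sum_{c<\ell}\mathbf 1_c,\qquad Z_\ell(t)=\sqrt k+\|W_\ell(t)^T\mathbf 1_{<\ell}\|.$$

Empty matrices and vectors have norm zero.

We call class $\ell$ *active* at time $t$ if $n_{\ell+1}(t)<k$. Class $q$ is always active, and an active class was active at all earlier times. For the lowest active class we have $W_\ell(t)=V_t$, because either $\ell=1$ or $n_\ell(t)\ge k$.

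LEMMA A.1. *Let $\ell$ be active at time $t$, and write $W=W_\ell(t)$ and $Z=Z_\ell(t)$. Then, for every class $c$ and every unprocessed index $i$,*

$$\|W^T\mathbf 1\|\le6Z,\qquad\|W^T\mathbf 1_c\|\le5Z,\qquad\|W^TGe_i\|\le16Z/N.$$

*Proof.* Put $S=\|W^T\mathbf 1\|$. By (4.3), $\|W^T\mathbf 1_c\|\le(S+\sqrt k)/\sqrt2$ for every $c$. Fewer than $k$ processed indices lie in classes above $\ell$, so these classes contribute at most $\sqrt k$ to $S$. Hence

$$S\le\|W^T\mathbf 1_{<\ell}\|+\frac{S+\sqrt k}{\sqrt2}+\sqrt k.$$

This gives $S\le(3+2\sqrt2)Z\le6Z$, and then $\|W^T\mathbf 1_c\|\le7Z/\sqrt2\le5Z$. If $i$ is unprocessed and lies in class $c$, then $W^TDe_i=0$. Thus $W^TGe_i=(W^T\mathbf 1-2W^T\mathbf 1_c)/N$, which gives the last bound. $\square$

We now prove by induction on $t$ that

$$Z_\ell(t)\le M\quad\text{for every class }\ell\text{ that is active at time }t.\tag{A.1}$$

Lemma 4.2 then follows by applying Lemma A.1 to the lowest active class. At $t=0$ we have $Z_\ell=\sqrt k\le M$.

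Assume that (A.1) holds at all times before $t$. Let the new index $i$ belong to class $c$. Lemma A.1, applied to the lowest active class at time $t-1$, gives

$$\|V_{t-1}^T\mathbf 1\|\le6M,\qquad\|V_{t-1}^T\mathbf 1_{<\ell}\|\le5qM\ \ \text{for all }\ell,\qquad\|V_{t-1}^TGe_i\|\le16M/N.\tag{A.2}$$

By (2.1), $\|V_t^T\mathbf 1\|\le6M+1\le7M$. From (4.4) and (4.6) we conclude that

$$|\lambda_j-\delta_j|\le\frac{50M^2}N\le\frac1{4q}\qquad\text{at both times }t-1\text{ and }t.\tag{A.3}$$

Fix a class $\ell$ that is active at time $t$. Partition $V_{t-1}=[\,W\ \ W_-\,]$ with $W=W_\ell(t-1)$. Then

$$\hat V_t^TG\hat V_t=\begin{bmatrix}\Lambda&0&g\\0&\Lambda_-&g_-\\g^T&g_-^T&G_{ii}\end{bmatrix},\qquad g=W^TGe_i,\quad g_-=W_-^TGe_i,$$

where $\Lambda$ and $\Lambda_-$ are diagonal. We can write

$$W_\ell(t)=WC+W_-C_-+e_is^T,\qquad\|C\|\le1,\quad\|s\|\le1.$$

Let $\Lambda'$ be the diagonal matrix of the Ritz values belonging to $W_\ell(t)$. The last two block rows of the eigenvalue equation are

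$$C_-\Lambda'-\Lambda_-C_-=g_-s^T,\tag{A.4}$$

$$(\Lambda'-G_{ii}I)\,s=C^Tg+C_-^Tg_-.\tag{A.5}$$

By (A.3) and the definition of $W_\ell$, the diagonal entries of $\Lambda'$ are at least $\omega_\ell-1/(4q)$, and those of $\Lambda_-$ are at most $\omega_\ell-3/(4q)$. Solving (A.4) entry by entry gives

$$\|C_-\|_F\le2q\,\|g_-\|\,\|s\|.\tag{A.6}$$

Together with (A.2) and (4.6), this yields

$$\|C_-^TW_-^T\mathbf 1_{<\ell}\|\le\frac{160q^2M^2}N\|s\|\le\frac{\|s\|}{\sqrt k},\qquad\|C_-^Tg_-\|\le\frac{512qM^2}{N^2}\|s\|\le\frac{\|s\|}{4q}.\tag{A.7}$$

We now bound $Z_\ell(t)$ from the identity

$$W_\ell(t)^T\mathbf 1_{<\ell}=C^TW^T\mathbf 1_{<\ell}+C_-^TW_-^T\mathbf 1_{<\ell}+(e_i^T\mathbf 1_{<\ell})\,s.\tag{A.8}$$

*Case 1: $c<\ell$.* Since $G_{ii}\le\omega_c$, the diagonal entries of $\Lambda'-G_{ii}I$ are at least $(\ell-c)/q-1/(4q)$. Then (A.5) and (A.7) give $(\ell-c-\frac12)\|s\|\le q\|g\|$. Class $\ell$ is active at time $t-1$, so Lemma A.1 yields

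$$\|s\|\le\frac{2q\|g\|}{\ell-c}\le\frac{32q}{N(\ell-c)}\,Z_\ell(t-1).$$

By (A.7) and (A.8),

$$Z_\ell(t)\le Z_\ell(t-1)+2\|s\|\le\Big(1+\frac{64q}{N(\ell-c)}\Big)Z_\ell(t-1).$$

For each $c<\ell$ there are at most $N$ such steps.

*Case 2: $c\ge\ell$ and $n_\ell(t-1)<k$.* The last term of (A.8) vanishes. Since $Z_\ell\ge\sqrt k$, we get

$$Z_\ell(t)\le Z_\ell(t-1)+\frac1{\sqrt k}\le\Big(1+\frac1k\Big)Z_\ell(t-1).$$

Each such step increases $n_\ell$, so there are at most $k$ of them.

*Case 3: $c\ge\ell$ and $n_\ell(t-1)\ge k$.* Now $W_-$ is empty, and the last two terms of (A.8) vanish. Thus $Z_\ell(t)\le Z_\ell(t-1)$.

Class $\ell$ was active at all earlier times, so these estimates apply to every step up to $t$. Multiplying them gives

$$Z_\ell(t)\le\sqrt k\,\Big(1+\frac1k\Big)^k\exp\Big(64q\sum_{c<\ell}\frac1{\ell-c}\Big)\le\sqrt k\,\exp\big(1+64q(1+\ln q)\big)=M.$$

This proves (A.1), and with it Lemma 4.2. $\square$
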